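# Superhuman Generalization Bounds via Slope Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The main generalization theorem for subdominance minimization (Ziebart et al., 2022, Theorem 6) states that, on average, learned behavior Pareto dominates a new demonstration with probability at least the fraction of non-support vectors. Its leave-one-out proof requires a stability property that the non-convex training objective lacks. We show that the theorem is false as stated, so no proof at full strength exists. We instead prove a corrected bound, for the same learner and the same support vectors, using one derivative and one union bound. For any fixed positive regularization weight and any demonstration distribution, it recovers the original inequality exactly whenever the claimed percentile exceeds a threshold that vanishes with the sample size. A two-feature counterexample shows that the size of our correction, as a function of the sample size, is necessary up to a logarithmic factor.

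## 1. Introduction

Imitation learners that aim to outperform their demonstrators need guarantees on demonstrations they have not seen. Ziebart et al. (2022) train an imitator by minimizing the **subdominance**, a hinge loss for failing to improve on a demonstration in every cost feature. They bound its expected failure rate by its expected fraction of support vectors. Their argument, borrowed from support vector machines, deletes one demonstration and retrains. Unfortunately, deleting a non-support vector can change the learned behavior entirely. **The inequality itself can fail**, even for exact global minimizers.

We instead keep the training set fixed and **rescale the hinge slopes**. Shrinking the slopes lowers the regularizer, so at an optimum some demonstrations must resist the shrinking. Only support vectors that the imitator already dominates can do so. The support vector count therefore exceeds the training error count by a **surplus**, which can pay for overfitting.

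The resulting proof needs no retraining, no comparison between sample sizes, and no optimality of the cost weights. Its only external ingredient is Hoeffding's inequality. It covers the absolute, relative, and per-feature forms of the theorem. Our conclusion falls short of the published statement by an explicit error term, which the surplus cancels under sufficient regularization and which cannot be removed in general. We also give a short explicit proof of the accompanying Fisher consistency theorem.

## 2. Problem Formulation & Related Work

### 2.1. Subdominance Minimization Task

We identify each behavior with its vector of cost features. Let $Z\subseteq\mathbb R^K_{\ge0}$ be the set of realizable vectors. Cost weights $w\succeq0$ induce a behavior $z\in\operatorname{argmin}_{z'\in Z}w^{\top}z'$. The demonstrations $x_1,\dots,x_N$ are IID copies of a random vector $X\in Z$. The **superhuman percentile** of $z$, its per-feature version, and its empirical version are

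$$\gamma(z)=P(z\preceq X),\qquad \gamma_k(z)=P(z_k\le X_k),\qquad \hat\gamma(z)=\tfrac1N\#\{i:z\preceq x_i\}.$$

The **gain** of $z$ over $x$ in feature $k$ is

$$d_k(z,x)=x_k-z_k\quad\text{(absolute)},\qquad d_k(z,x)=1-z_k/x_k\quad\text{(relative)},$$

where the relative form requires $x_k>0$. Hinge slopes $\alpha\succeq0$ give the **margins** $m_{ik}=\alpha_kd_k(z,x_i)$ and $m_i=\min_km_{ik}$. For $\lambda\ge0$, the learner of Ziebart et al. (2022, Definition 5) chooses $w$ and $\alpha$ to minimize

$$J(z,\alpha)=L(z,\alpha)+\frac\lambda2\|\alpha\|^2,\qquad L(z,\alpha)=\frac1N\sum_{i=1}^N[1-m_i]_+. \tag{1}$$

This is the max-aggregated subdominance, which we use unless stated otherwise. The sum-aggregated version has $L=\frac1N\sum_{i,k}[1-m_{ik}]_+$.

Demonstration $i$ is a **support vector** for feature $k$ if $m_{ik}\le1$. Let $S_k$ count these, and let $S=\#\{i:m_i\le1\}$ count their union over $k$. Theorem 6 of Ziebart et al. (2022) asserts that the learned parameters satisfy

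$$\mathbb E\,\gamma(z)\ge1-\frac{\mathbb ES}{N}, \tag{2}$$

or, under sum aggregation,

$$\mathbb E\,\gamma_k(z)\ge1-\frac{\mathbb ES_k}{N}\quad\text{for each }k. \tag{3}$$

Expectations are over training, and all learners are taken to be measurable.

### 2.2. Leave-One-Out Arguments

The published proof follows the support vector analysis of Vapnik & Chapelle (2000). Besides the unbiasedness of leave-one-out error, it uses two assertions. The first is that deleting a non-support vector preserves the learned model. The second is that expected error does not increase from $N-1$ to $N$ demonstrations. Neither is derived from (1). Since (1) is not jointly convex in $(z,\alpha)$, a demonstration with no influence near the optimum may still be what rules out a distant competitor (§4.3).

Memarrast et al. (2023) extend the bound to fairness-aware classification. Shah et al. (2025, Theorem 8) state it for policy optimization, assuming that the realizable features form a convex set. Both use different regularizers, which we do not analyze. For objective (1), convexity of $Z$ does not suffice (§4.2).

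### 2.3. Support Vector Counts & Uniform Convergence

Both of our ingredients have classical sources. Counting support vectors through first-order optimality underlies the $\nu$-property of Schölkopf et al. (2000), and Steinwart (2003) gives asymptotic lower bounds on their number. Our Lemma 2 is a primal analogue of a standard consequence of support vector machine duality. Our Lemma 3 is the usual grid argument from discrepancy theory (Heinrich et al., 2001; Doerr et al., 2005). What we add is their combination for the non-convex objective (1), and a counterexample showing its limits.

Closer to our application, Kitaoka (2026) proves a uniform generalization bound for outperforming observed decisions in mixed-integer programs. That result allows the task to vary between observations, but requires the learned weights to outperform every training observation.

## 3. Slope Rescaling

We first extract surplus support vectors from the optimality of the slopes (§3.1). This yields the generalization bounds (§3.2). A separate explicit construction gives Fisher consistency (§3.3). Proofs are in Appendix A.

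### 3.1. Surplus Support Vectors

We use only one property of training.

**Definition 1 (Scale optimality).** *A pair $(z,\alpha)$ is **scale-optimal** if $t=1$ minimizes $J(z,t\alpha)$ over $t>0$. Under sum aggregation, we require this when each $\alpha_k$ is rescaled separately.*

Every global minimizer of (1) is scale-optimal. So is every local minimizer, because $J$ is convex in $\alpha$. So is any behavior, however it was chosen, once its slopes are optimized.

**Lemma 2.** *On every training set, a scale-optimal pair satisfies*

$$\hat\gamma(z)\ge1-\frac SN+\lambda\|\alpha\|^2.$$

### 3.2. Generalization Bounds

The demonstrations dominated by $z$ lie in an orthant, whatever the complexity of the planner that produced $z$. This limits overfitting.

**Lemma 3.** *Fix an integer $M\ge1$ and $s\ge0$. Outside an event of probability at most $M^Ke^{-2Ns^2}$, every $z\in\mathbb R^K$ satisfies $\hat\gamma(z)\le\gamma(z)+K/M+s$.*

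Combining the two lemmas gives the corrected theorem. Define

$$\varepsilon_K=\frac{K+1}{N}+\sqrt{\frac{(K+1)\ln N}{2N}}.$$

**Theorem 4.** *For every demonstration distribution, $N\ge1$, and $\lambda\ge0$, a learner returning scale-optimal pairs for the absolute or relative subdominance satisfies*

$$\mathbb E\,\gamma(z)\ge1-\frac{\mathbb ES}{N}+\mathbb E\big[\lambda\|\alpha\|^2\big]-\varepsilon_K. \tag{4}$$

*Under sum aggregation, it satisfies, for each $k$,*

$$\mathbb E\,\gamma_k(z)\ge1-\frac{\mathbb ES_k}{N}+\mathbb E\big[\lambda\alpha_k^2\big]-\varepsilon_1.$$

The original inequality follows when the surplus covers $\varepsilon_K$. Small slopes make nearly every demonstration a support vector, so the surplus is substantial whenever (2) makes a substantial claim.

**Corollary 5.** *In the setting of Theorem 4, let $\lambda>0$. For the absolute subdominance, choose any $B>0$ and put $\tau=P(\max_kX_k>B)$. For the relative subdominance, put $B=1$ and $\tau=0$.*

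*(a) Inequality (2) holds exactly as stated whenever its right side is at least*

$$\tau+\frac{B^2\varepsilon_K}{\lambda K}. \tag{5}$$

*(b) If $\tau=0$, the unaveraged inequality $\gamma(z)\ge1-S/N$ holds with probability at least*

$$1-\left\lceil\frac{2B^2}{\lambda}\right\rceil^K\exp\left(-\frac{N\lambda^2K^2}{2B^4}\right).$$

*Under sum aggregation, both statements hold for each $(\gamma_k,S_k)$, with $K$ replaced by $1$.*

For fixed $\lambda>0$, the threshold (5) tends to zero for every distribution; in the absolute case, take $B=N^{1/8}$. Thus, for any $b>0$ and all sufficiently large $N$, every claim of a percentile of at least $b$ made by (2) or (3) is correct. This needs no boundedness, continuity, or convexity assumption.

### 3.3. Fisher Consistency

Theorem 8 of Ziebart et al. (2022) concerns learning strictly increasing feature maps $\phi_k$, positive in the relative case, along with $w$ and $\alpha$. The induced behavior $z(w,\phi)$ minimizes $\sum_kw_k\phi_k(z_k)$ over $Z$, and we consider parameters for which this minimum is attained. Let $R(w,\phi,\alpha)$ be the population subdominance in the transformed features, and let $R^\Sigma$ be its sum-aggregated version. As in their proof, we omit the regularizer and exclude ties.

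Their idea is to flatten each feature below the learned behavior and stretch it above. A single formula implements this idea and also makes the planner select the intended behavior. We state the result with infima, which need not be attained.

**Theorem 6.** *Let $Z$ be closed, and suppose that $P(X_k=z_k)=0$ for every $k$ and every Pareto optimal $z\in Z$. For the absolute or relative subdominance,*

$$\sup_{z\in Z}\gamma(z)-\gamma(z(w,\phi))\le R(w,\phi,\alpha)-\inf R.$$

*The same holds with $\sum_k\gamma_k$ and $R^\Sigma$ in place of $\gamma$ and $R$. Hence minimizers maximize the corresponding percentile, and minimizing sequences approach its supremum.*

## 4. A Two-Feature Counterexample

To see why a correction is needed, we consider two equally common types of demonstrator that cannot both be outperformed. The learner sides with the type that is more frequent in its sample. This gives it an apparent advantage of order $N^{-1/2}$ that does not generalize.

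### 4.1. Task & Demonstrations

Fix $N\ge192$, and let

$$\eta=\frac1{1000\sqrt N},\qquad h\in\{1,4\eta\},\qquad 0<\lambda\le\eta h^2.$$

Two distinguished behaviors are $a=(1,1+h)$ and $b=(1+h,1)$. To generate a demonstration, draw $u$ uniformly from $(2\eta,3\eta)$ and choose by an independent fair coin between

$$\text{type A: }(1+h-u,\;4-u),\qquad\text{type B: }(4-u,\;1+h-u).$$

Behavior $a$ strictly dominates type A, and $b$ strictly dominates type B.

For $h=1$, let $Z$ consist of $a$, $b$, and all possible demonstrations. For $h=4\eta$, let $Z$ be the convex hull of those points. Either set is realized by a one-step decision process with one action per point.

Weights with $w_1>w_2$ induce $a$, and weights with $w_1<w_2$ induce $b$. With any fixed rule for choosing among tied behaviors, only finitely many behaviors are induced. Since $J$ is continuous and coercive in $\alpha$, global minimizers exist.

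### 4.2. Failure of the Uncorrected Bound

**Theorem 7.** *In either task of §4.1, for the absolute or relative subdominance, every learner returning a global minimizer of (1) has*

$$\mathbb E\,\gamma(z)\le\frac12\qquad\text{and}\qquad1-\frac{\mathbb ES}{N}\ge\frac12+\frac1{20\sqrt N}.$$

*Under sum aggregation, (3) fails for at least one feature by at least $1/(40\sqrt N)$.*

The error term in (4) therefore cannot be $o(N^{-1/2})$, even for $K=2$.

The regularization required by Corollary 5 is also nearly sharp. Consider the relative subdominance with $K=2$ and a claimed percentile of at least $1/2$. Inequality (2) always holds if $\lambda\ge\varepsilon_2=O(\sqrt{\ln N/N})$. The task with $h=1$ shows that it can fail at $\lambda=1/(1000\sqrt N)$. The task with $h=4\eta$ shows that it can also fail for convex $Z$, at smaller $\lambda$.

### 4.3. Sensitivity to Deletion

The same tasks locate the gap in the leave-one-out argument.

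**Remark 8.** *Take $N=200$ and a sample with $100$ demonstrations of each type. Almost surely, a global minimizer has at least $97$ non-support vectors. If any one of them is deleted, the retrained behavior fails to dominate it.*

## 5. Discussion & Future Work

The support vector bound for subdominance minimization is false without qualification, but a short argument establishes it over a broad range. Regularization forces some dominated demonstrations to be counted as support vectors, and this surplus offsets the optimism of selecting a behavior on the training set.

Following the stated objective of Ziebart et al. (2022), we compare one induced behavior with all demonstrations. Lemma 2 extends unchanged when each demonstration comes from its own task, but Lemma 3 would then need a complexity bound for the planner. We have not examined their separate mean and variance bound (their Theorem 7). Determining how much regularization (2) requires when $Z$ is convex is another natural question.

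## References

Doerr, B., Gnewuch, M., and Srivastav, A. Bounds and constructions for the star-discrepancy via δ-covers. *Journal of Complexity*, 21(5):691–709, 2005.

Heinrich, S., Novak, E., Wasilkowski, G. W., and Woźniakowski, H. The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arithmetica*, 96(3):279–302, 2001.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kitaoka, A. Outperformance inverse optimization: Learning objective functions that outperform agent decisions. *arXiv preprint arXiv:2610.09890*, 2026.

Memarrast, O., Vu, L., and Ziebart, B. Superhuman fairness. In *International Conference on Machine Learning*, 2023. arXiv:2301.13420.

Schölkopf, B., Smola, A. J., Williamson, R. C., and Bartlett, P. L. New support vector algorithms. *Neural Computation*, 12(5):1207–1245, 2000.

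Shah, R. N., Agadakos, N., Sasulski, S., Farajzadeh, A., Choudhury, S., and Ziebart, B. Imitation learning via focused satisficing. In *International Joint Conference on Artificial Intelligence*, 2025. arXiv:2505.14820.

Steinwart, I. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

Vapnik, V. and Chapelle, O. Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036, 2000.

Ziebart, B. D., Choudhury, S., Yan, X., and Vernaza, P. Towards uniformly superhuman autonomy via subdominance minimization. In *International Conference on Machine Learning*, PMLR 162, pp. 27654–27670, 2022.

## A. Proofs

### A.1. Generalization Bounds

*Proof of Lemma 2.* Replacing $\alpha$ by $t\alpha$ replaces each $m_i$ by $tm_i$. The left derivative of $J(z,t\alpha)$ at $t=1$ is nonpositive, so

$$N\lambda\|\alpha\|^2\le\sum_{i:\,m_i\le1}m_i\le\#\{i:0<m_i\le1\}.$$

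Add $N-S=\#\{i:m_i>1\}$ to both sides, and note that $m_i>0$ implies $z\preceq x_i$. □

*Proof of Lemma 3.* For each feature $k$, set $q_0=-\infty$, $q_M=+\infty$, and $q_j=\min\{q:P(X_k\le q)\ge j/M\}$ for $0<j<M$. Each open interval $(q_j,q_{j+1})$ has probability at most $1/M$ under $X_k$. Round $z_k$ down to $c_k=q_j$, where $q_j<z_k\le q_{j+1}$.

The orthant $O=\{x:x_k>c_k\text{ for all }k\}$ contains $\{x:x\succeq z\}$. Every additional point has $c_k<x_k<z_k$ for some $k$, so $P(X\in O)\le\gamma(z)+K/M$.

There are at most $M^K$ such orthants, and this family does not depend on the sample. By Hoeffding's (1963) inequality, the frequency of a fixed event in $N$ IID trials exceeds its probability by more than $s$ with probability at most $e^{-2Ns^2}$. A union bound completes the proof. □

*Proof of Theorem 4.* Take $M=N$ and $s=\sqrt{(K+1)\ln N/(2N)}$ in Lemma 3. The exceptional event has probability at most $1/N$, and $\hat\gamma-\gamma\le1$ always. Hence $\mathbb E\,\gamma(z)\ge\mathbb E\,\hat\gamma(z)-\varepsilon_K$, and Lemma 2 gives (4).

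For fixed $z$, the sum-aggregated objective is a sum of $K$ one-feature objectives. Apply the same argument to each with $K=1$. Lemma 3 is uniform in $z_k$, so the dependence of $z_k$ on the other features is harmless. □

*Proof of Corollary 5.* Relative gains are at most $1$, and absolute gains are at most $x_{ik}$. So the expected fraction of demonstrations with some gain above $B$ is at most $\tau$. If any other demonstration is a non-support vector, then $\alpha_k>1/B$ for every $k$, and hence $B^2\|\alpha\|^2/K>1$. Therefore

$$1-\frac{\mathbb ES}{N}\le\tau+\frac{B^2}{K}\,\mathbb E\|\alpha\|^2.$$

Under the hypothesis of (a), this gives $\lambda\mathbb E\|\alpha\|^2\ge\varepsilon_K$, so (4) implies (2).

For (b), the claim is trivial when $S=N$. Otherwise, almost surely, $\lambda\|\alpha\|^2>\delta:=\lambda K/B^2$. Combine Lemma 2 with Lemma 3 for $M=\lceil2K/\delta\rceil$ and $s=\delta/2$. The per-feature statements again follow with $K=1$. □

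### A.2. Fisher Consistency

*Proof of Theorem 6.* If the induced behavior is worse than $X$ in feature $k$, its hinge loss in that feature is at least $1$. Thus $R\ge1-\gamma(z(w,\phi))$, and it suffices to show that $\inf R\le1-\gamma(z)$ for every $z\in Z$. We may assume that $z$ is Pareto optimal: otherwise, replace it by a minimizer of the coordinate sum on the compact set $\{z'\in Z:z'\preceq z\}$.

Take $\epsilon>0$ with $\rho:=\epsilon\sum_kz_k\le1/2$, and set

$$\phi_k(v)=1+\mathbf 1[v>z_k]+\epsilon v,\qquad w_k=1,\qquad\alpha_k=4.$$

Behavior $z$ costs $K+\rho$. Every other point of $Z$ exceeds $z$ in some feature and costs at least $K+1$. Hence $z(w,\phi)=z$.

We have $\phi_k(z_k)\le1+\rho\le3/2$. If $X_k>z_k$, then $\phi_k(X_k)\ge2$, so either kind of gain is at least $1/4$ and the hinge loss vanishes. In all cases $\phi_k(X_k)\ge1$, so the gain is at least $-\rho$ and the loss is at most $1+4\rho$. Since ties have probability zero,

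$$R\le(1+4\rho)(1-\gamma(z)).$$

Let $\epsilon\to0$. Summing the same per-feature bounds over $k$ proves the statement for $R^\Sigma$. □

### A.3. Counterexample

*Proof of Theorem 7.* We treat both aggregations together. Let $n\le N/2$ be the number of demonstrations of the less frequent type.

**Step 1: No behavior dominates demonstrations of both types.** Such a behavior would have both coordinates below $1+h-2\eta$. For $h=1$, every point of $Z$ has a coordinate of at least $1+h$. For $h=4\eta$, its coordinate sum would be below $2+h$, whereas all points generating the convex hull have sum at least $2+h$.

Consequently, every $z\in Z$ has $\gamma(z)\le1/2$ and $\gamma_1(z)+\gamma_2(z)\le1+\gamma(z)\le3/2$. Each undominated demonstration has loss at least $1$, so $L(z,\alpha)\ge n/N$ for all $\alpha$.

**Step 2: Siding with the majority nearly attains this loss.** By symmetry, suppose that type A is at least as frequent as type B. Take $z=a$ and $\alpha=(8/h,4)$. Recall that $u<3\eta\le3h/4$. For both absolute and relative gains:

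- type A has $d_1\ge(h-u)/2\ge h/8$ and $d_2\ge(3-u-h)/4\ge1/4$, so its loss is zero;
- type B has $d_1\ge1/2$ and $d_2\ge-3\eta$, so its loss is at most $1+12\eta$.

The regularizer is $32\lambda/h^2+8\lambda\le40\eta$. Hence

$$\min J\le\frac nN(1+12\eta)+40\eta\le\frac nN+46\eta. \tag{6}$$

**Step 3: A minimizer has few support vectors.** Let $\mu$ range, with multiplicity, over the margins in the objective: the $m_i$ under max aggregation, or the $m_{ik}$ under sum aggregation. Let $T=\#\{\mu\le1\}$, which equals $S$ or $S_1+S_2$, respectively.

At a minimizer, the right derivative of $J(z,t\alpha)$ at $t=1$ is nonnegative, so $\sum_{\mu<1}\mu\le N\lambda\|\alpha\|^2$. By Step 1 and (6),

$$\#\{\mu<1\}=\sum_{\mu<1}(1-\mu)+\sum_{\mu<1}\mu\le NL+N\lambda\|\alpha\|^2=N(2J-L)\le n+92\eta N.$$

Since $z_k>0$, both kinds of gain are strictly increasing in $x_{ik}$. The values $x_{1k},\dots,x_{Nk}$ are almost surely distinct, so for each $k$ at most one $i$ has $m_{ik}=1$. Thus, almost surely,

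$$T\le n+2+92\eta N. \tag{7}$$

**Step 4: The expected minority is well below one half.** Write $n=(N-|W|)/2$, where $W$ is a sum of $N$ independent fair signs. We have $\mathbb EW^2=N$ and $\mathbb EW^4\le3N^2$. Hölder's inequality, $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$, then gives $\mathbb E|W|\ge\sqrt{N/3}$. Using (7) and $N\ge192$,

$$\frac{\mathbb ET}{N}\le\frac12-\frac1{\sqrt N}\left(\frac1{\sqrt{12}}-\frac2{\sqrt{192}}-0.092\right)\le\frac12-\frac1{20\sqrt N}.$$

With Step 1, this proves the claim under max aggregation. Under sum aggregation, the right sides of (3) total at least $3/2+1/(20\sqrt N)$, while the left sides total at most $3/2$. □

*Proof of Remark 8.* By (7), $S\le103$. Delete a non-support vector, say of type A, leaving $99$ demonstrations of type A and $100$ of type B. The derivation of (6) applies to this sample with the same $\eta$. The retrained model therefore has total loss at most $99+46\cdot199\,\eta<100$, so it dominates some demonstration of type B. By Step 1, it dominates none of type A, including the deleted one. □
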